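\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Single-index regression with synthetic data\\ under insufficient follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the synthetic data estimator of the index in a censored single-index
model when the support of the censoring variable ends before that of the
response. The estimator was expected to remain root-$n$ convergent, possibly to
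a wrong value. We show that it can instead reach the true index at a slower
rate, and that it passes through four regimes as the bandwidth decreases. In the
first, it is asymptotically linear. In the second, pairs of large synthetic
responses produce a symmetric stable limit. In the third, it locks onto a
direction along which a few such pairs have nearly equal projections, and its
limit maximizes a functional of a Poisson process of hyperplanes. In the fourth,
it is inconsistent. We obtain the thresholds, the exact rates and the limit laws
in any fixed dimension.
\end{abstract}

\section{Introduction}

A single-index model describes the regression of a response $Y$ on
$X\in\RR^d$ by $E[Y\mid X]=f(\theta_0'X)$, where both $f$ and $\theta_0$ are
unknown. The usual estimator of $\theta_0$ minimizes a least squares criterion
in which $f$ is replaced by a kernel smoother (Ichimura, 1993, H\"ardle, Hall
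and Ichimura, 1993). Over a wide range of bandwidths, its limit law is the one
of a parametric problem, and depends neither on the kernel nor on the bandwidth.

Under right censoring, the data are $n$ independent copies of $(X,T,\delta)$,
with
\[
T=Y\wedge C,\qquad \delta=\ind_{Y\le C}.
\]
Koul, Susarla and Van Ryzin (1981) replace $Y$ by a synthetic response, which is
$\delta T$ divided by the estimated probability of escaping censoring. Lu and
Burke (2005) combined this device with average derivatives. Lopez (2008)
combined it with semi-parametric least squares, and obtained the parametric
behavior under tail conditions. These require in particular that the support of
$C$ reach as far as that of $Y$. He remarks that, without this requirement, the
estimators remain root-$n$ convergent, although perhaps not to $\theta_0$. The
requirement fails in the first design of his simulation study, and yet the
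errors reported there are very small. This raises a simple question: what does
the estimator do when the follow-up is insufficient?

Later work on the censored model avoids the question by truncating the response
inside the observable range (Bouaziz and Lopez, 2010, Lopez, Patilea and Van
Keilegom, 2013). Without truncation, the synthetic responses typically have
infinite variance. Results on single-index least squares under few moments, such
as those of Kuchibhotla, Patra and Sen (2023), still require a finite variance.
For averages with small denominators, slow rates and stable limits are known,
see Khan and Tamer (2010) and Ma and Wang (2020), and Chen and Lo (1997) for the
Kaplan-Meier estimator. Also close to our subject are the small bandwidth
asymptotics of Cattaneo, Crump and Jansson (2014) and Cattaneo and Jansson
(2018). There the variance is finite, and a quadratic term modifies the variance
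or the center of a Gaussian limit.

In this paper, we answer the question for the synthetic data estimator. Suppose
that $\PP(C>t)$ vanishes like $(\tau-t)^\beta$ at a point $\tau$ where $Y$ has a
positive density, with $\beta\ge1$. Uniform censoring corresponds to $\beta=1$.
Let $p=1/(\beta+1)$, and let the bandwidth $h$ be of order $n^{-\kappa}$. Under
an index condition which holds, for instance, when the errors are independent of
$X$, we prove the following.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline\hline
Bandwidth & Exact order of $\hat\theta-\theta_0$ & Limit\\
\hline
$\kappa_0<\kappa<\frac1{\beta+2}$ & $n^{-p}$ & stable, free of the kernel\\
$\frac1{\beta+2}<\kappa<\frac2{2\beta+3}$ & $n^{-2p}h^{-1-p}(\log n)^{1-p}$ & symmetric stable\\
$\frac2{2\beta+3}<\kappa<\frac2{\beta+1}$ & $[n^{-2p}h^{-1}(\log n)^{1-p}]^{1/(1+p)}$ & Poisson argmax\\
$\frac2{\beta+1}\le\kappa<1$ & does not tend to $0$ & \\
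\hline\hline
\end{tabular}
\end{center}

Here $\kappa_0$ is $p/3$ or $p/2$, depending on the trimming, and serves only to
remove the smoothing bias. The table is for $\beta>1$. For $\beta=1$, the first
line holds with rate $(\log n/n)^{1/2}$ and a Gaussian limit. This covers the
simulation design mentioned above, and disproves the remark on root-$n$
convergence.

The last three lines have a common cause. When two large synthetic responses
have close projections, each one helps the smoother to predict the other, and
the criterion decreases. The estimator is therefore drawn towards directions
that bring such pairs together. To our knowledge these regimes are new even
without censoring. Three ingredients have precedents. The logarithmic
normalization for products of heavy-tailed variables appears in Davis and
Resnick (1986). Poisson limits for pairs go back to Silverman and Brown (1978),
see also Dabrowski et al.\ (2002). Maximizing Poisson weights against a
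deterministic penalty is familiar from the parabolic Anderson model (K\"onig et
al., 2009).

Section \ref{secmodel} describes the model and decomposes the criterion. Section
\ref{seccons} gives the condition for consistency, and section \ref{secas} the
limit laws. Section \ref{secex} returns to the simulation design. The technical
proofs are gathered in section \ref{secapp}.

\section{Model assumptions and methodology}\label{secmodel}

\subsection{Synthetic data under insufficient follow-up}

Let $G$ be the distribution function of $C$, $\bar G=1-G$, and
$\tau=\inf\{t:G(t)=1\}$. With $\hat G$ the Kaplan-Meier estimator of $G$, the
ideal and the estimated synthetic responses are
\[
Y_i^*=\frac{\delta_iT_i}{\bar G(T_i-)},\qquad
\hat Y_i^*=\frac{\delta_iT_i}{1-\hat G(T_i-)}.
\]
We keep the identifiability conditions of Stute (1993), used by Lopez (2008).

\begin{assum}\label{a1}
$Y$ and $C$ are independent, and $\PP(Y\le C\mid X,Y)=\PP(Y\le C\mid Y)$.
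\end{assum}

\begin{assum}\label{a2}
$G$ is continuous, $0<\tau<\infty$, $\PP(Y>\tau)>0$, and
$E[Y^2\ind_{Y<\tau}\mid X]$ is bounded. For some $\beta\ge1$, the quantity
$v^{-1/\beta}\PP(0<\bar G(Y)\le v\mid X)$ is bounded uniformly in $v>0$ and $X$,
and converges a.s.\ to some $\ell(X)>0$ as $v\downarrow0$.
\end{assum}

The last condition holds if $\bar G(t)/(\tau-t)^\beta$ has a finite positive
limit at $\tau$, and the conditional densities of $Y$ are uniformly bounded, and
continuous and positive at $\tau$. Throughout,
\[
\alpha=1+\frac1\beta\in(1,2],\qquad p=\frac1{\beta+1}=1-\frac1\alpha,\qquad
q(x)=p\,\tau^\alpha\ell(x).
\]

\begin{assum}\label{a3}
$E[Y\ind_{Y<\tau}\mid X]=m(\theta_0'X)$, with $m$ twice continuously
differentiable.
\end{assum}

The left-hand side is a function of $\theta_0'X$ whenever the conditional law of
$Y$ is, in particular when $Y-f(\theta_0'X)$ is independent of $X$. The link is
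then changed from $f$ to $m$, but the index is not. Set
$\eps=Y^*-m(\theta_0'X)$. Lemma \ref{km} shows that $E[\eps\mid X]=0$, that
$y^\alpha\PP(|\eps|>y\mid X)$ is bounded, and that, a.s.\ as $y\to\infty$,
\begin{equation}\label{tail}
y^\alpha\PP(\eps>y\mid X)\to q(X),\qquad y^\alpha\PP(\eps<-y\mid X)\to0.
\end{equation}

\subsection{Estimation of the single-index parameter}

Let $d\ge2$, fix the first component of $\theta$ at $1$, and write
$\theta=\theta_0+(0,s')'$. The vector $s$ ranges over a compact convex set
$\cS\subset\RR^{d-1}$ having $0$ in its interior. Let $Z$ consist of the last
$d-1$ components of $X$, and put
\[
U=\theta_0'X,\qquad U(s)=\theta'X=U+s'Z.
\]
We identify $x$ with $(u,z)$. Given a trimming function $J$ with values in
$\{0,1\}$, write $J_i=J(X_i)$ and
\begin{gather*}
K_{ij}(s)=K\Big(\frac{U_i(s)-U_j(s)}h\Big),\qquad
S_{ij}(s)=\frac{K_{ij}(s)}{\sum_lK_{il}(s)},\\
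M_n(s)=\frac1n\sum_{i=1}^nJ_i\Big[\hat Y_i^*-\sum_{j=1}^nS_{ij}(s)\hat Y_j^*\Big]^2.
\end{gather*}
This is the synthetic data criterion of Lopez (2008). Let $\hat s$ be any
measurable minimizer over $\cS$, and $\hat\theta=\theta_0+(0,\hat s')'$.

\textbf{Assumptions on the covariates and the trimming.} For bounded $\phi$, let
$\pi_\phi(u;s)$ be the density of the measure $E[\phi(X);U(s)\in du]$. Write
$\pi=\pi_1$, and $\pi_m$ when $\phi=m(U)$.

\begin{assum}\label{a4}
$X$ is bounded, and $U$ has a bounded conditional density $\pi(u\mid z)$ given
$Z$. If $\phi$ is $m(U)$ or a monomial of degree at most $2$ in $Z$, then
$\pi_\phi$ is Lipschitz on $\RR\times\cS$.
\end{assum}

\begin{assum}\label{a5}
There is $c_J>0$ such that $\pi(u+s'z;s)\ge c_J$ for all $s\in\cS$ and all
$(u,z)$ in the support of $X$ with $J(u,z)=1$. Moreover, either
\begin{itemize}
\item[(a)] $J=\ind_{U\in I}$, where $I$ is a finite union of intervals, or
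\item[(b)] $\pi_{J\phi}$ is Lipschitz for each monomial $\phi$ of degree at most
$2$ in $Z$.
\end{itemize}
\end{assum}

Case (a) is the ideal trimming of Lopez (2008). Case (b) corresponds to his
preliminary estimator, which trims on a known set and can be computed from the
data. We do not treat his data-driven trimming, nor his weighted least squares
criterion.

\textbf{Identifiability.} A dot denotes the derivative of a function of one
variable. Define
\[
g=\dot m(U)\{Z-E[Z\mid U]\},\qquad \tilde g=Jg-E[Jg\mid U],\qquad V=E[Jgg'].
\]
In case (a), $\tilde g=Jg$.

\begin{assum}\label{a6}
$V$ is positive definite, and $D(s)=E[J\{m(U)-E[m(U)\mid U(s)]\}^2]>0$ for
$s\ne0$.
\end{assum}

\textbf{Assumptions on the kernel and the bandwidth.}

\begin{assum}\label{a7}
$K$ is a symmetric density supported in $[-1,1]$ and maximal at $0$, with a
Lipschitz second derivative. The bandwidth is $h=h_0n^{-\kappa}$, with $h_0>0$
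and $0<\kappa<1$.
\end{assum}

Assumptions \ref{a1} to \ref{a7} are in force from now on. The three thresholds
are
\[
\kappa_1=\frac p{1+p}=\frac1{\beta+2},\qquad
\kappa_2=\frac{2p}{2+p}=\frac2{2\beta+3},\qquad
\kappa_3=2p=\frac2{\beta+1}.
\]
We will use the elementary inequalities
\begin{equation}\label{elem}
p(1-p)<\kappa_2<p,\qquad (1-p)\kappa_2<(1-\kappa_2)/2.
\end{equation}
The last one amounts to $4p^2-5p+2>0$.

\subsection{Decomposition of the criterion}

Put $e_i=\hat Y_i^*-m(U_i)$, and define the following functions of $s$, which
involve only the covariates:
\begin{gather*}
R_i=\sum_jS_{ij}\{m(U_i)-m(U_j)\},\qquad b_i=J_iR_i-\sum_lJ_lS_{li}R_l,\\
a_{ij}=nh\Big(J_iS_{ij}+J_jS_{ji}-\sum_lJ_lS_{li}S_{lj}\Big).
\end{gather*}
Expanding the square gives the identity
\begin{equation}\label{decomp}
M_n=\frac1n\sum_iJ_ie_i^2+D_n+2L_n-Q_n-Q_n^0,
\end{equation}
where
\[
D_n=\frac1n\sum_iJ_iR_i^2,\quad L_n=\frac1n\sum_ie_ib_i,\quad
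Q_n=\frac1{n^2h}\sum_{i\ne j}e_ie_ja_{ij},\quad
Q_n^0=\frac1{n^2h}\sum_ie_i^2a_{ii}.
\]
Let $Q_n^*$ be $Q_n$ with the $e_i$ replaced by the $\eps_i$.

To describe $a_{ij}$, let $\psi(u)=1/\max\{\pi(u;0),c_J\}$,
$\bar J(u)=E[J\mid U=u]$, and
\[
\Lambda_{x,\tilde x}(t)=\psi(u)\big[\{J(x)+J(\tilde x)\}K(t)-\bar J(u)\,K*K(t)\big],
\qquad \Lambda_{ij}=\Lambda_{X_i,X_j}.
\]
Since $K$ is continuous and maximal at $0$, we have $\int K^2<K(0)$. Hence, for
some $c_1>0$,
\begin{equation}\label{positive}
\Lambda_{x,\tilde x}(0)\ge c_1\quad\text{whenever }J(x)=1.
\end{equation}

\textbf{Notation.} The sign $\lesssim$ means inequality up to a constant, and
$c$ is a small positive constant that may change from line to line. Let
\[
\omega=h+\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad c_0=4\max(1,\sup\|Z\|).
\]
If $\max(h,\|s\|)\le r$ and $|U_i(s)-U_j(s)|\le2h$, then $|U_i-U_j|\le c_0r$. In
case (a), we call $i$ (or $X_i$) \emph{$r$-regular} if $U_i$ is at distance more
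than $2c_0r$ from the boundary of $I$. In case (b), every $i$ is $r$-regular.
The letter $\cR$ denotes a deterministic set of $O(\log n)$ radii $r$, with
$h\le r\lesssim1$. We write $A_n\preceq A_n'$ if, for every $\eta>0$, the
probability that $\|A_n\|\le n^\eta A_n'$ tends to one. When $r$ and $s$ appear,
this inequality is required simultaneously for all $r\in\cR$ and all $s\in\cS$
with $\|s\|\le r$.

The next three statements are proved in the appendix.

\begin{lemma}\label{design}
On an event determined by $X_1,\dots,X_n$, whose probability tends to one, the
following hold uniformly in $i,j$ and $s\in\cS$.

i) An interval of length $r\ge h$ contains $O(nr)$ of the $U_i(s)$. For
$k=0,1,2$,
\[
\|\nabla^ka_{ij}\|\lesssim h^{-k}\ind_{|U_i(s)-U_j(s)|\le2h},\qquad
J_i\|\nabla^kR_i\|+\|\nabla^kb_i\|\lesssim h^{-k}(h+\|s\|),
\]
and these derivatives have Lipschitz constants $O(h^{-3})$.

ii) If $J_i=1$, then $R_i(s)=-s'g_i+O\{(h+\|s\|)(\omega+\|s\|)\}$ and
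$\nabla R_i(0)=-g_i+O(\omega)$. If $i$ is $h$-regular, then
$\nabla b_i(0)=-\tilde g_i+O(\omega)$. Moreover,
\begin{equation}\label{drift}
D_n(0)=O(h^2\omega^2),\qquad D_n(s)\ge c\|s\|^2-O(h^2\omega^2).
\end{equation}

iii) If $\max(h,\|s\|)\le r$ and $i$ is $r$-regular, then
\[
a_{ij}(s)=\Lambda_{ij}\Big(\frac{U_i(s)-U_j(s)}h\Big)+O(r+\omega).
\]

iv) If $\|s\|\le h$ and $i$ is $h$-regular, then
$\|\nabla^ka_{ii}(s)\|\lesssim\omega h^{-k}$ for $k=1,2$.
\end{lemma}

\begin{proposition}\label{bounds}
For $k=0,1,2$,
\begin{gather*}
\nabla^kL_n(s)\preceq n^{-p}rh^{-k},\qquad
\nabla^kQ_n(s)\preceq n^{-2p}r^{1-p}h^{-1-k},\\
Q_n^0(s)-Q_n^0(0)\preceq n^{-2p}h^{-1}(r+\omega).
\end{gather*}
For $k=1,2$, we have
$\sup_{\|s\|\le h}\|\nabla^kQ_n^0(s)\|\preceq n^{-2p}h^{-1-k}\omega$. If
$\beta>1$, the bound for $Q_n$ holds for $Q_n-Q_n^*$ with an extra factor
$n^{-c}$.
\end{proposition}

On balls much larger than the bandwidth, a bounded number of pairs accounts for
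$Q_n$ at each point.

\begin{proposition}\label{sparse}
Let $\beta>1$ and $\sigma>0$, and assume that $r\ge n^\sigma h$ for all
$r\in\cR$. Put $t_r=n^{-\sigma/(2\alpha)}(n^2r)^{1/\alpha}$. There is an integer
$N$ such that, with probability tending to one, for all $r\in\cR$ and
$\|s\|\le r$,
\[
\Big|n^2hQ_n(s)-2\sum_{i<j}\eps_i\eps_j\ind_{|\eps_i\eps_j|>t_r}a_{ij}(s)\Big|
\le n^{-c}(n^2r)^{1/\alpha},
\]
and the sum has at most $N$ nonzero terms.
\end{proposition}

\section{Consistent estimation of $\theta_0$}\label{seccons}

\begin{theorem}\label{consistency}
$\hat\theta\to\theta_0$ in probability if and only if $\kappa<2/(\beta+1)$.
Otherwise, $\liminf_n\PP(\|\hat\theta-\theta_0\|>\eta)>0$ for some $\eta>0$.
\end{theorem}

\begin{proof}
We apply Propositions \ref{bounds} and \ref{sparse} with the single radius
$\max_{\cS}\|s\|$. In all cases $\sup|L_n|=o_P(1)$. If $\kappa<2p$, the
oscillations of $Q_n$ and $Q_n^0$ over $\cS$ are also $o_P(1)$, and consistency
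follows from (\ref{decomp}) and (\ref{drift}). Assume now that $\kappa\ge2p$.
Since $\kappa<1$, this implies $\alpha<2$.

\textbf{Step 1: two large responses.} As $V$ is positive definite, with positive
probability $J=1$ and the law of $Z$ given $U$ is not degenerate. So, for some
$\eta_1>0$,
\[
I_1=\int J(u,z)\ind_{\|z-\tilde z\|\ge\eta_1}\pi(u\mid z)\pi(u\mid\tilde z)\,
du\,dP_Z(z)\,dP_Z(\tilde z)>0.
\]
For small $r_1>0$, let $\mathcal A$ be the set of pairs $(x,\tilde x)$ of
$r_1$-regular points such that
\[
J(x)=1,\qquad\|z-\tilde z\|\ge\eta_1,\qquad
\eta_1r_1/2\le|u-\tilde u|\le\eta_1r_1.
\]
The regularity requirement removes a probability $O(r_1^2)$. By continuity of
translations in $L^1$, $\PP((X_1,X_2)\in\mathcal A)/r_1\to\eta_1I_1$ as
$r_1\to0$. Thus $\mathcal A$ has positive probability for small $r_1$.

Let $\xi_i=1+|\eps_i|$. Since $\PP(\xi^2>y)\lesssim y^{-\alpha/2}$ and
$\alpha/2<1$, there is $A$ such that
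$\PP(\sum_l\xi_l^2\le An^{2/\alpha})\ge1/2$ for all $n$. For $y>A^{1/2}$ and
$i<j$, let $E_{ij}$ be the event
\[
(X_i,X_j)\in\mathcal A,\qquad \eps_i,\eps_j\in(yn^{1/\alpha},2yn^{1/\alpha}],\qquad
\sum_{l\ne i,j}\xi_l^2\le An^{2/\alpha}.
\]
These events are disjoint, and $\liminf n^2\PP(E_{12})>0$ by (\ref{tail}). Hence
$\liminf\PP(\bigcup E_{ij})>0$.

\textbf{Step 2: aligning them.} On $E_{ij}$, let
$s^*=-(U_i-U_j)(Z_i-Z_j)/\|Z_i-Z_j\|^2$. Then $\|s^*\|\le r_1$, so $s^*\in\cS$,
and $U_i(s^*)=U_j(s^*)$. By Lemma \ref{design} iii) and (\ref{positive}),
$a_{ij}(s^*)\ge c_1-O(r_1+\omega)$.

Let $\|s\|\le\eta=\eta_1r_1/(2c_0)$. Then $|U_i(s)-U_j(s)|\ge\eta_1r_1/4$, so
$a_{ij}(s)=0$ for large $n$. Between $s$ and $s^*$, the coefficients $a_{ii}$
and $a_{jj}$ vary by $O(r_1+\omega)$. Every product $\eps_k\eps_l$, $k<l$, other
than $\eps_i\eps_j$ is at most $2yA^{1/2}n^{2/\alpha}$ in absolute value, and
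$|e_l|\le2\xi_l$ for all $l$ by Lemma \ref{km}. Proposition \ref{sparse} now
gives, on $\bigcup E_{ij}$ and outside an event of vanishing probability,
\[
n^{2p}h\big[(Q_n+Q_n^0)(s^*)-(Q_n+Q_n^0)(s)\big]
\ge y^2\{2c_1-O(r_1)\}-O(NyA^{1/2}+A)-o(1).
\]
The constants in $O(\cdot)$ depend neither on $r_1$ nor on $y$. Choose $r_1$ so
that the brace exceeds $c_1$. Since $n^{2p}h\le h_0$ and $D_n$ is bounded, we
can then choose $y$ so large that $M_n(s^*)<\inf_{\|s\|\le\eta}M_n(s)$.
\end{proof}

\section{Asymptotic distribution}\label{secas}

\subsection{The Poisson process of pairs}

In this subsection $\beta>1$. Let $\nu$ be the image of the finite measure
\[
\tfrac12\,q(u,z)\,q(u,\tilde z)\,\pi(u\mid z)\,\pi(u\mid\tilde z)\,
du\,dP_Z(z)\,dP_Z(\tilde z)
\]
under the map
$(u,z,\tilde z)\mapsto(\zeta,\Lambda)=(z-\tilde z,\Lambda_{(u,z),(u,\tilde z)})$.
The function $\Lambda$ lies in a bounded part of the plane spanned by $K$ and
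$K*K$. In case (a), it is a multiple of $2K-K*K$. Let
$\mathcal P=\{(t_k,y_k,\zeta_k,\Lambda_k)\}$ be a Poisson process with intensity
\[
dt\otimes\alpha y^{-\alpha-1}dy\otimes\nu,\qquad t\in\RR,\ y>0.
\]
By (\ref{positive}) and the positivity of $V$,
\begin{equation}\label{nondeg}
\nu\{\lambda'\zeta\ne0,\ \Lambda(0)>0\}>0\quad\text{for every }\lambda\ne0.
\end{equation}

\begin{lemma}\label{poisson}
Let $r=n^{-\rho+o(1)}$ with $0<\rho<1$, and $B_n=(\rho n^2r\log n)^{1/\alpha}$.
For $i<j$, put
\[
t_{ij}=(U_i-U_j)/r,\qquad y_{ij}=\eps_i\eps_j/B_n,\qquad\zeta_{ij}=Z_i-Z_j.
\]
For all $A,y_0>0$, the points $(t_{ij},y_{ij},\zeta_{ij},\Lambda_{ij})$ with
$|t_{ij}|\le A$ and $|y_{ij}|>y_0$ converge in law, as a finite point process,
to the points of $\mathcal P$ with $|t|\le A$ and $y>y_0$. With probability
tending to one, all the indices involved are $Ar$-regular.
\end{lemma}

The proof is in section \ref{secpairs}.

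\subsection{The case $\kappa<\kappa_2$}

Let $\kappa_0=p/3$ in case (a), and $\kappa_0=p/2$ in case (b).

\begin{theorem}\label{stable}
i) Let $\kappa_0<\kappa<\kappa_1$. Put $r_n=n^{-p}$ if $\beta>1$, and
$r_n=(\log n/n)^{1/2}$ if $\beta=1$. Then
\[
\hat s=V^{-1}\frac1n\sum_{i=1}^n\eps_i\tilde g_i+o_P(r_n),\qquad
\hat s/r_n\Longrightarrow V^{-1}W_1.
\]
If $\beta=1$, $W_1\sim\mathcal N(0,E[q(X)\tilde g\tilde g'])$. If $\beta>1$,
$W_1$ is $\alpha$-stable, with
\[
\log Ee^{\mathrm i\lambda'W_1}=E\Big[q(X)\int_0^\infty
\big(e^{\mathrm iy\lambda'\tilde g}-1-\mathrm iy\lambda'\tilde g\big)
\alpha y^{-\alpha-1}dy\Big].
\]

ii) Let $\beta>1$, $\kappa_1<\kappa<\kappa_2$, and
$r_n=n^{-2p}h^{-1-p}(\kappa\log n)^{1-p}$. Then
$\hat s/r_n\Longrightarrow V^{-1}W_2$, where
\[
\log Ee^{\mathrm i\lambda'W_2}=-\Gamma(1-\alpha)\cos\frac{\pi\alpha}2
\int|\lambda'\zeta|^\alpha\int|\dot\Lambda(t)|^\alpha dt\;d\nu(\zeta,\Lambda).
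\]
Both limits are nondegenerate in every direction.
\end{theorem}

In case (a), the expansion in i) has the same form as in the parametric problem.
Part ii) shows that $\kappa_1$ is the exact threshold at which it ceases to
hold.

\begin{proof}
\textbf{Step 1: linearization.} Since $\kappa<\kappa_2$, (\ref{elem}) gives
\begin{equation}\label{slack}
n^{-p}\lesssim n^{-c}h,\qquad n^{-2p}\lesssim n^{-c}h^{2+p},\qquad
\omega\lesssim n^{-c}h^{1-p}.
\end{equation}
Proposition \ref{bounds}, with the radii $2^lh$, shows that, uniformly on $\cS$,
\[
M_n(s)-M_n(0)=D_n(s)-D_n(0)+o_P(1)\max(h,\|s\|)^2.
\]
By (\ref{drift}), $\hat s=o_P(h)$. Choose $\eta_n\to0$ such that
$\PP(\|\hat s\|\le\eta_nh)\to1$. On the ball of radius $\eta_nh$, and for
$J_i=1$, Lemma \ref{design} gives $R_i=o(h)$, $\nabla R_i=-g_i+o(1)$ and
$\nabla^2R_i=O(1/h)$. Thus $\nabla^2D_n=2V+o_P(1)$ uniformly on this ball. The
Hessians of $L_n$, $Q_n$ and $Q_n^0$ are uniformly $o_P(1)$ there, by
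Proposition \ref{bounds} and (\ref{slack}). From $\nabla M_n(\hat s)=0$ we
deduce
\begin{equation}\label{newton}
\hat s=-\{2V+o_P(1)\}^{-1}\nabla(D_n+2L_n-Q_n-Q_n^0)(0).
\end{equation}

\textbf{Step 2: the bias.} By Lemma \ref{design} ii),
$\nabla D_n(0)=O(h\omega)=O(h^2)+o(n^{-1/2})$. More precisely,
\[
\nabla D_n(0)=-\frac2n\sum_iJ_iR_i(0)g_i+O(h\omega^2).
\]
In case (a), $J_iR_i(0)=O(h)$ is a function of $U_1,\dots,U_n$. Given these
variables, the $g_i$ are independent, centered and bounded. So
$\nabla D_n(0)=O(h^3)+o_P(n^{-1/2})$ in that case. In both cases,
$\kappa>\kappa_0$ implies $\nabla D_n(0)=o_P(n^{-p})$. Note that
$\kappa_1>\kappa_0$.

\textbf{Step 3: proof of i).} The gradients of $Q_n$ and $Q_n^0$ at $0$ are
$\preceq n^{-2p}h^{-1-p}$, hence $o_P(n^{-p})$ since $\kappa<\kappa_1$. Next,
\[
\nabla L_n(0)+\frac1n\sum_i\eps_i\tilde g_i
=\frac1n\sum_i(e_i-\eps_i)\nabla b_i(0)
+\frac1n\sum_i\eps_i\{\nabla b_i(0)+\tilde g_i\}.
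\]
The first term on the right is $o_P(r_n)$ by Lemma \ref{km} ii). In the second,
the brace is $O(\omega)$, except for $O(nh)$ indices where it is bounded. By
Lemma \ref{maximal}, this term is $\preceq n^{-p}(\omega+h^{1/\alpha})$, hence
$o_P(r_n)$. With (\ref{newton}), this proves the expansion.

The variable $\eps\lambda'\tilde g$ is centered. By (\ref{tail}) and dominated
convergence,
$y^\alpha\PP(\pm\eps\lambda'\tilde g>y)\to E[q(X)(\lambda'\tilde g)_\pm^\alpha]$.
The limit follows from the classical theorem on domains of attraction (Feller,
1971, XVII.5) and the Cram\'er-Wold device. When $\alpha=2$, the normalization
comes from the second moment truncated at $y$, which is equivalent to
$2E[q(X)(\lambda'\tilde g)^2]\log y$.

If $\lambda'\tilde g=0$ a.s., then $J\lambda'g$ is a function of $U$. This
function vanishes where $\bar J<1$. It also vanishes where $\bar J=1$, because
$E[g\mid U]=0$. So $\lambda'V\lambda=0$ and $\lambda=0$, which shows that the
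limit is nondegenerate.

\textbf{Step 4: proof of ii).} Now $n^{-p}\lesssim n^{-c}r_n$. By Step 2,
Proposition \ref{bounds} and (\ref{slack}), the gradients at $0$ of $D_n$,
$L_n$, $Q_n^0$ and $Q_n-Q_n^*$ are $o_P(r_n)$. Use Lemma \ref{poisson} with
$r=h$, so that $r_n=B_n/(nh)^2$, and put $\chi_{ij}=h\nabla a_{ij}(0)$. Then
(\ref{newton}) reads
\[
\hat s/r_n=\{V+o_P(1)\}^{-1}\Big(\sum_{i<j}y_{ij}\chi_{ij}+o_P(1)\Big).
\]
For $h$-regular $i$, the function
$w\mapsto a_{ij}(hw)-\Lambda_{ij}(t_{ij}+w'\zeta_{ij})$ is $O(\omega)$ on the
unit ball and has bounded second derivatives. A Taylor expansion with step
$\omega^{1/2}$ gives
\begin{equation}\label{chi}
\chi_{ij}=\dot\Lambda_{ij}(t_{ij})\zeta_{ij}+O(\omega^{1/2})\ind_{|t_{ij}|\le2}.
\end{equation}
So the sum restricted to $|y_{ij}|>y_0$ converges in law to
$\sum_{y_k>y_0}y_k\dot\Lambda_k(t_k)\zeta_k$. As $\dot\Lambda$ is odd, the
logarithm of the characteristic function of this limit is
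\[
-\iiint_{y>y_0}\big\{1-\cos\big(y\dot\Lambda(t)\lambda'\zeta\big)\big\}
\alpha y^{-\alpha-1}dy\,dt\,d\nu,
\]
which tends to the stated expression as $y_0\to0$. By Lemma \ref{small}, the
remaining pairs are negligible as $n\to\infty$ and then $y_0\to0$. Nondegeneracy
follows from (\ref{nondeg}).
\end{proof}

\subsection{The case $\kappa_2<\kappa<\kappa_3$}

Here the error exceeds the bandwidth, and the criterion has no quadratic
approximation. Attach to each point of $\mathcal P$ the set
$H_k=\{w\in\RR^{d-1}:t_k+w'\zeta_k=0\}$, which is a hyperplane if $\zeta_k\ne0$.
Let $\Lambda_k^*=\max_t\Lambda_k(t)\ge0$, and define
\[
\Psi(w)=2\sum_ky_k\Lambda_k^*\ind_{w\in H_k}-w'Vw.
\]
Lying on $H_k$ means giving the two members of pair $k$ the same projection. The
sum is the resulting reward, and $w'Vw$ is the cost of leaving $\theta_0$.

\begin{theorem}\label{locking}
Let $\beta>1$ and $\kappa_2<\kappa<\kappa_3$. Put
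\[
\rho=\frac{2p-\kappa}{1+p},\qquad
r_n=\big[n^{-2p}h^{-1}(\rho\log n)^{1-p}\big]^{1/(1+p)}.
\]
Almost surely, $\Psi$ has a unique maximizer $W_3$, which is nonzero and lies on
at least one and at most $d-1$ of the $H_k$. Moreover
$\hat s/r_n\Longrightarrow W_3$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the limit problem.} Several $H_k$ with linearly dependent
$\zeta_k$ can have a common point only if their $t_k$ satisfy a nontrivial
linear relation. This has probability zero, since the intensity is absolutely
continuous in $t$. So, a.s., the $H_k$ through any point have independent
normals, and there are at most $d-1$ of them.

Let $\Psi^{y_0}$ be defined like $\Psi$ from the points with $y_k>y_0$. Only
finitely many of these hyperplanes meet a given ball, so $\Psi^{y_0}$ is upper
semicontinuous. Since
\begin{equation}\label{trunc}
0\le\Psi-\Psi^{y_0}\lesssim y_0,
\end{equation}
$\Psi$ is upper semicontinuous too. The expected number of $H_k$ that meet the
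ball of radius $2^l$ and have $y_k>4^l/l$ is $O(l^\alpha2^{l(1-2\alpha)})$. By
the Borel-Cantelli lemma, $\Psi(w)\to-\infty$ as $\|w\|\to\infty$, and the
maximum is attained.

For a finite set $F$ of points with $\Lambda_k^*>0$ and independent normals, let
$w_F$ minimize $w'Vw$ on $\bigcap_FH_k$, and let
$v_F=2\sum_Fy_k\Lambda_k^*-w_F'Vw_F$. Let $w$ be a maximizer of $\Psi$, and take
for $F$ the points with $w\in H_k$ and $\Lambda_k^*>0$. Then
$\Psi(w_F)\ge v_F\ge\Psi(w)$, which forces $w=w_F$ and $v_F=\max\Psi$. If
$F\ne F'$, then $v_F-v_{F'}$ is a nonconstant affine function of one of the
$y_k$, so it is a.s.\ nonzero. This proves uniqueness.

Finally, $\Psi(0)=0$ a.s., whereas $\max\Psi>0$ as soon as one point has
$\zeta\ne0$ and $2y\Lambda^*>t^2/(\zeta'V^{-1}\zeta)$. These points have
infinite total intensity, by (\ref{nondeg}) and
$\int|t|^{-2\alpha}dt=\infty$. Hence $W_3\ne0$, and $W_3$ lies on some $H_k$.

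\textbf{Step 2: reduction to the large pairs.} We have $r_n=n^{-\rho+o(1)}$, and
$n^2hr_n^2$ is the $B_n$ of Lemma \ref{poisson} for $r=r_n$. Moreover,
\[
\rho<\kappa,\qquad\rho<p,\qquad(1-p)\rho<(1-\kappa)/2.
\]
The first inequality is $\kappa>\kappa_2$, and the second is $\kappa>p(1-p)$.
The third is affine in $\kappa$. It holds at $\kappa_2$ by (\ref{elem}), and at
$\kappa_3<1$, where $\rho=0$. Therefore $h+n^{-p}\lesssim n^{-c}r_n$ and
$\omega\lesssim n^{-c}r_n^{1-p}$. Also $n^{-2p}h^{-1}\le r_n^{1+p}$ for large
$n$.

Apply Propositions \ref{bounds} and \ref{sparse} with the radii $r=2^lr_n$,
$l\ge0$. With probability tending to one, for all these $r$ and $\|s\|\le r$,
\begin{equation}\label{reduced}
M_n(s)=\Gamma_n+D_n(s)
-\frac2{n^2h}\sum_{i<j}\eps_i\eps_j\ind_{|\eps_i\eps_j|>t_r}a_{ij}(s)+O(n^{-c}r^2),
\end{equation}
where $\Gamma_n$ depends neither on $s$ nor on $r$, and the sum has at most $N$
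nonzero terms.

\textbf{Step 3: the rate.} Suppose that $r/2<\|\hat s\|\le r$, with $r=2^lr_n$.
Since $M_n(\hat s)\le M_n(0)$, (\ref{drift}) and (\ref{reduced}) imply that some
pair has $|U_i-U_j|\le c_0r$ and $|\eps_i\eps_j|\ge cn^2hr^2$. By
(\ref{product}) below, the probability of this is
\[
\lesssim n^2r\,(n^2hr^2)^{-\alpha}\log n\lesssim2^{l(1-2\alpha)}.
\]
Summing over large $l$ shows that $\hat s=O_P(r_n)$.

\textbf{Step 4: the limit law.} Fix $A=2^l$ and $y_0>0$, and use the notation of
Lemma \ref{poisson} with $r=r_n$. In (\ref{reduced}) at radius $Ar_n$, the
threshold is $o(B_n)$, and the pairs with $|y_{ij}|\le y_0$ contribute
$O(Ny_0r_n^2)$. By Lemma \ref{design} ii) and iii), uniformly in $\|w\|\le A$,
\begin{gather*}
r_n^{-2}\{\Gamma_n-M_n(r_nw)\}=\Psi_n^{y_0}(w)+O(y_0)+o_P(1),\\
\Psi_n^{y_0}(w)=2\sum_{y_{ij}>y_0,\ |t_{ij}|\le c_0A}y_{ij}\,
\Lambda_{ij}\Big(\frac{r_n}h(t_{ij}+w'\zeta_{ij})\Big)-w'Vw.
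\end{gather*}
By Lemma \ref{poisson} and Skorokhod's representation, we may study
$\Psi_n^{y_0}$ as if the finitely many points in this sum converged a.s.\ to
those of $\mathcal P$. We make two observations.

First, if $w_n\to w$ in the ball of radius $A$, then
$\limsup\Psi_n^{y_0}(w_n)\le\Psi^{y_0}(w)$. Indeed $r_n/h\to\infty$, so a term
with $w\notin H_k$ eventually vanishes. The upper limit of any other term is at
most $2y_k\Lambda_k^*$.

Second, if $\|w\|<A$, there are $w_n\to w$ with
$\Psi_n^{y_0}(w_n)\to\Psi^{y_0}(w)$. To see this, let $v_k$ maximize
$\Lambda_k$. For the pairs whose limit hyperplane $H_k$ contains $w$, solve the
equations $t_{ij}+w_n'\zeta_{ij}=hv_k/r_n$. The limit normals are independent,
so there are solutions tending to $w$.

Let $\mathcal F$ be a closed set. The two observations and (\ref{trunc}) give
\[
\limsup_n\PP(\hat s/r_n\in\mathcal F,\ \|\hat s\|\le Ar_n)
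\le\PP\Big(\sup_{w\in\mathcal F,\|w\|\le A}\Psi(w)\ge\sup_{\|w\|<A}\Psi(w)-O(y_0)\Big).
\]
As $y_0\to0$, the limit of the right-hand side is at most
$\PP(W_3\in\mathcal F)+\PP(\|W_3\|\ge A)$, by upper semicontinuity and
uniqueness. Let $A\to\infty$, and conclude with Step 3 and the portmanteau
theorem.
\end{proof}

For $d=2$, the law of $W_3$ is explicit. The points
$(-t_k/\zeta_k,2y_k\Lambda_k^*)$ with $\zeta_k\Lambda_k^*\ne0$ form a Poisson
process of intensity $\mu\,dw\,\alpha y^{-\alpha-1}dy$, where
$\mu=\int|\zeta|(2\Lambda^*)^\alpha d\nu$. Integrating over the value $v$ of the
maximum, we find that $W_3$ has density
\[
w\mapsto\int_0^\infty\frac{\alpha\mu}{(v+Vw^2)^{\alpha+1}}
\exp\Big(-\mu\int_{\RR}\frac{dx}{(v+Vx^2)^\alpha}\Big)dv.
\]

Censoring enters the proofs only through Lemma \ref{km}. Theorems
\ref{consistency}, \ref{stable} and \ref{locking} therefore hold as well for the
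same criterion computed from uncensored responses $m(U)+\eps$, whenever $\eps$
satisfies part i) of that lemma.

\subsection{A lower bound}

Under Assumptions \ref{a1} to \ref{a3}, no estimator improves uniformly on the
order $n^{-p}$, which $\hat\theta$ reaches in the first regime when $\beta>1$.
This follows from a standard two-point argument.

\begin{proposition}\label{lower}
Assume that $C$ is independent of $(X,Y)$, and that
$\PP(0<\bar G(Y)\le v\mid X)\ge cv^{1/\beta}$ for small $v$. There is $c_2>0$
with the following property. For large $n$, some law $\PP_n$, with the same
distribution of $(X,C)$ and the same $\beta$, satisfies Assumptions \ref{a1} to
\ref{a3} with an index $\theta_n$, and every estimator $\tilde\theta$ satisfies
\[
\PP(\|\tilde\theta-\theta_0\|\ge c_2n^{-p})
+\PP_n(\|\tilde\theta-\theta_n\|\ge c_2n^{-p})\ge1/2.
\]
\end{proposition}

\begin{proof}
Let $v=(\eta/n)^{1/\alpha}$ and $\mathcal Z=\{0<\bar G(Y)\le v\}$. Then
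$\PP(\mathcal Z,\delta=1)\lesssim v^\alpha$, and we fix $\eta$ so that this
probability is at most $1/(2n)$. For large $n$, $Y\ge\tau/2$ on $\mathcal Z$, so
$E[Y\ind_{\mathcal Z}\mid X]\ge cn^{-p}$. Let $A$ be a Lipschitz constant for
$s\mapsto m(U(s))$, and take $\|s\|=2c_2n^{-p}$. If $c_2$ is small, the ratio
\[
\frac{m(U)-m(U(s))+A\|s\|}{E[Y\ind_{\mathcal Z}\mid X]}
\]
lies in $[0,1/2]$. On $\mathcal Z$, replace $Y$ by $\tau+1$ with this
conditional probability, independently of $C$. The new truncated mean is
$m(U(s))-A\|s\|$, and $\ell$ is multiplied by a factor in $[1/2,1]$. So the
assumptions hold with $\theta_n=\theta_0+(0,s')'$. An observation changes only
on $\mathcal Z\cap\{\delta=1\}$. The two samples thus coincide with probability
at least $1/2$, and on that event $\tilde\theta$ is at distance at least
$c_2n^{-p}$ from $\theta_0$ or from $\theta_n$.
\end{proof}

This bound does not apply to the smaller model in which the whole law of $Y$
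given $X$ depends on the index and $C$ is independent of $(X,Y)$. There,
$E[\delta T\mid X]$ is also a function of the index, and a criterion without
weights can be used. Our three theorems describe $\hat\theta$ in that model too.

\section{An example from the simulation study of Lopez}\label{secex}

In the first configuration of Lopez (2008), $X$ is uniform on $[-2,2]^2$,
$\theta_0=(1,1)'$, the law of $Y$ given $X$ is $\mathcal N(1+U^2/2,2)$, and $C$
is uniform on $[0,\tau]$. We take $C$ independent of $(X,Y)$ and allow, more
generally, $\bar G(t)=(1-t/\tau)^\beta$ on $[0,\tau]$. For integer $\beta$, this
is the law of the earliest of $\beta$ independent uniform censoring times. Let
$J=\ind_{|U|\le3}$ and $\cS=[-1/8,1/8]$. Write $\varphi(\cdot\mid u)$ for the
conditional density of $Y$.

\begin{corollary}
In this model, let $K$ satisfy Assumption \ref{a7} and take $h=n^{-1/5}$. If
$\beta=1$, then $(n/\log n)^{1/2}\hat s\Longrightarrow\mathcal N(0,\Sigma)$,
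where
\[
\Sigma=\frac{\tau^3E[Jg^2\varphi(\tau\mid U)]}{2\,(E[Jg^2])^2}>0,\qquad
g=\dot m(U)(Z-U/2).
\]
Theorem \ref{stable} i) applies if $1<\beta<3$, Theorem \ref{stable} ii) if
$3<\beta<7/2$, and Theorem \ref{locking} if $7/2<\beta<9$. If $\beta\ge9$, the
estimator is inconsistent.
\end{corollary}

\begin{proof}
Assumption \ref{a2} holds with $\ell=\tau\varphi(\tau\mid U)$. Each
$\pi_\phi(u;s)$ is the integral of a smooth function over the interval
$\{z:|z|\le2,\ |u-(1+s)z|\le2\}$, so it is Lipschitz. The density of $U(s)$ is a
trapezoid whose support contains $[-15/4,15/4]$, and $|U(s)|\le13/4$ when $J=1$.
This gives Assumptions \ref{a4} and \ref{a5} (a).

The function $m$ is analytic. It is positive for large $|u|$ and tends to $0$ at
infinity, so it is not constant, and $V>0$. If $D(s)=0$ for some $s\ne0$, then
by continuity $m(u)$ is locally constant along the lines $u+sz=\text{constant}$
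in an open set. Since $u$ varies along these lines, $m$ would be constant on an
interval, which is impossible. It remains to compare $\kappa=1/5$ with
$\kappa_0,\dots,\kappa_3$.
\end{proof}

The bandwidth $n^{-1/5}$ satisfies the conditions of Lopez (2008). In his
design, where $\beta=1$, insufficient follow-up thus leaves the index estimator
asymptotically centered at $\theta_0$, but deprives it of the root-$n$ rate.

\section{Appendix}\label{secapp}

We write $E_X$ and $\PP_X$ for conditioning on $X_1,\dots,X_n$. Let
$\xi_i=1+|\eps_i|$, $\Delta_i=e_i-\eps_i=\hat Y_i^*-Y_i^*$, and
$\Xi_n=(n\log n)^{1/\alpha}$.

\subsection{Some results on the synthetic data}

\begin{lemma}\label{km}
i) $E[\eps\mid X]=0$, $y^\alpha\PP(|\eps|>y\mid X)$ is bounded, and (\ref{tail})
holds.

ii) $\max_i|\Delta_i|/\xi_i=o_P(1)$. With probability tending to one,
$|\Delta_i|\le O_P(1)d_i$ for all $i$, where the factor $O_P(1)$ does not depend
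on $i$, and $d_i$ is a function of $\eps_i$ and $n$. If $\beta>1$,
$E_Xd_i\lesssim n^{-p-c}$. If $\beta=1$, $E_Xd_i\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
i) By Assumption \ref{a1}, $\PP(\delta=1\mid X,Y)=\bar G(Y)$. So
$E[Y^*\mid X]=m(U)$, and the weight $w=\delta/\bar G(T)$ satisfies
\[
\PP(w>y\mid X)=E[\bar G(Y);\,0<\bar G(Y)<1/y\mid X].
\]
By Assumption \ref{a2} and an integration by parts, $y^\alpha$ times this
quantity is bounded and tends to $p\,\ell(X)$. Let $0<\tau'<\tau$. On
$\{Y>\tau'\}$, we have $\tau'w\le Y^*\le\tau w$. On $\{Y\le\tau'\}$, $w$ is
bounded, so the conditional tail of $|Y^*|$ is $O(y^{-2})$ uniformly and
$o(y^{-2})$ a.s. Let $\tau'\uparrow\tau$, and recall that $m(U)$ is bounded.

ii) We use Theorem 2.1 of Gill (1983), with the roles of $Y$ and $C$ exchanged
and after an exponential change of time. It implies the following. If $k\ge0$ is
continuous and nonincreasing, and
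$\int k(t)^2\bar G(t)^{-2}\PP(Y\ge t)^{-1}dG(t)<\infty$, then
\[
\sup_{t\le\max_iT_i}k(t)\,n^{1/2}|\hat G(t)-G(t)|/\bar G(t)=O_P(1).
\]
As $\PP(Y>\tau)>0$, we can take $k=\bar G^{1/2+\eta}$, where
$0<\eta<(\alpha-1)/2$ and $3/2+\eta\ne\alpha$. The proof of i) shows that
$w_i+|Y_i^*|\lesssim\xi_i$. Hence, when $\delta_i=1$,
\[
\Big|\frac{1-\hat G(T_i-)}{\bar G(T_i)}-1\Big|\le O_P(1)\,n^{-1/2}\xi_i^{1/2+\eta}.
\]
By i), $\max_i|\eps_i|\le\Xi_n$ with probability tending to one, and then the
right-hand side is uniformly $o_P(1)$. So we can take
$d_i=n^{-1/2}\xi_i^{3/2+\eta}\ind_{|\eps_i|\le\Xi_n}$. Finally,
$E_Xd_i\lesssim n^{-1/2}\max(1,\Xi_n^{3/2+\eta-\alpha})$, which gives the stated
orders because $(1/2+\eta)/\alpha<1/2$.
\end{proof}

By i), $E_X\min(|\eps_i|,y)^\alpha\lesssim\log y$ for $y\ge2$. Conditioning on
$\eps_i$, we deduce
\begin{equation}\label{product}
\PP_X(|\eps_i\eps_j|>y)\lesssim y^{-\alpha}\log y,\qquad i\ne j,\ y\ge2.
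\end{equation}

\subsection{Proof of Lemma \ref{design}}

Let $\phi$ be bounded, and let $k$ be Lipschitz with support in $[-1,1]$.
Bernstein's inequality, applied on a grid of polynomial size, shows that with
probability tending to one, uniformly in $(u,s)$,
\[
\frac1{nh}\sum_l\phi(X_l)k\Big(\frac{U_l(s)-u}h\Big)
=\int k(v)\pi_\phi(u+hv;s)dv+O\Big(\Big[\frac{\log n}{nh}\Big]^{1/2}\Big).
\]
The bound is also uniform over the kernels $K(\cdot)K(\cdot+t)$, $|t|\le2$.
Wherever $\pi_\phi$ is Lipschitz, we obtain
\begin{equation}\label{basic}
\frac1{nh}\sum_l\phi(X_l)k\Big(\frac{U_l(s)-u}h\Big)=\pi_\phi(u;s)\int k+O(\omega).
\end{equation}
This covers the functions $\phi$ of Assumption \ref{a4}, and the products
$J\phi$ in case (b). In case (a), it covers $J\phi$ at $u=U_i(s)$ when $i$ is
$r$-regular and $\max(h,\|s\|)\le r$, because then $J_l=J_i$ in all the nonzero
terms.

Let $\hat\pi_l=(nh)^{-1}\sum_jK_{lj}$. Since $\int\dot K=\int\ddot K=0$,
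(\ref{basic}) gives
\begin{equation}\label{pihat}
\hat\pi_l=\pi(U_l(s);s)+O(\omega),\qquad
h^k\nabla^k\hat\pi_l=O(\omega),\quad k=1,2.
\end{equation}
In particular, $\hat\pi_l\ge c_J/2$ when $J_l=1$. If also
$|U_l(s)-U_i(s)|\le h$ and $\max(h,\|s\|)\le r$, then
\begin{equation}\label{inverse}
1/\hat\pi_l=\psi(U_i)+O(r+\omega).
\end{equation}

\textbf{Proof of i).} The count follows from (\ref{basic}) with $\phi=1$ and
$k=K$. If $J_l=1$, then $\nabla^kS_{lj}=O(n^{-1}h^{-1-k})$, and it vanishes
unless $|U_l(s)-U_j(s)|\le h$. On that set, $m(U_l)-m(U_j)=O(h+\|s\|)$. Summing
over the $O(nh)$ nonzero terms gives the bounds. The Lipschitz constants follow
in the same way, since $\ddot K$ is Lipschitz.

\textbf{Proof of ii).} Let $J_i=1$. When $S_{ij}\ne0$,
\[
m(U_i)-m(U_j)=\dot m(U_i)\{U_i(s)-U_j(s)-s'(Z_i-Z_j)\}+O\{(h+\|s\|)^2\}.
\]
By (\ref{basic}), $\sum_jS_{ij}\{U_i(s)-U_j(s)\}=O(h\omega)$ and
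$\sum_jS_{ij}Z_j=E[Z_i\mid U_i]+O(\omega+\|s\|)$. This gives the expansion of
$R_i$. With $v_j=(U_j-U_i)/h$, (\ref{pihat}) gives
\[
\nabla R_i(0)=-\frac{\dot m(U_i)}{nh\hat\pi_i}\sum_jv_j\dot K(v_j)(Z_j-Z_i)+O(\omega)
=-g_i+O(\omega),
\]
since $\int v\dot K(v)dv=-1$. As $J_lR_l(0)=O(h\omega)$, it follows that
\[
\nabla b_i(0)=-J_ig_i+\sum_lJ_lS_{li}g_l+O(\omega).
\]
For $h$-regular $i$, the last sum is $E[J_ig_i\mid U_i]+O(\omega)$. This follows
from (\ref{basic}) and (\ref{inverse}), since $\dot m$ is Lipschitz on bounded
sets and $E[Z\mid U=u]$ coincides with the Lipschitz function
$\psi(u)\pi_Z(u;0)$ where $\pi(u;0)\ge c_J$.

The expansion of $R_i$ and the convergence of $n^{-1}\sum J_ig_ig_i'$ to $V$
give (\ref{drift}) for $\|s\|\le\eta_0$, with $\eta_0$ small and fixed. On the
whole of $\cS$, (\ref{basic}) gives
$J_iR_i=J_i\{m(U_i)-(\pi_m/\pi)(U_i(s);s)\}+O(\omega)$. The main term is bounded
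and Lipschitz in $s$, so $D_n\to D$ uniformly in probability. The function $D$
is continuous, and positive for $\|s\|\ge\eta_0$. This completes the proof of
(\ref{drift}).

\textbf{Proof of iii) and iv).} Write
\[
a_{ij}=\Big(\frac{J_i}{\hat\pi_i}+\frac{J_j}{\hat\pi_j}\Big)K_{ij}
-\frac1{nh}\sum_l\frac{J_lK_{li}K_{lj}}{\hat\pi_l^2}.
\]
Apply (\ref{inverse}), and then (\ref{basic}) with $\phi=J$ and a product
kernel. Since $\psi(u)\pi_J(u;0)=\bar J(u)$, this proves iii).

For iv), take $j=i$, so that $K_{ii}=K(0)$, and compute $h^k\nabla^ka_{ii}$.
Every term in which some $\hat\pi_l$ is differentiated is $O(\omega)$, by
(\ref{pihat}). In the remaining term, all the derivatives fall on $K_{li}^2$.
Apply (\ref{inverse}) with $r=h$, and then (\ref{basic}), with $\phi$ equal to
$J$ times a monomial. The derivatives of $K^2$ have integral zero, so this term
is $O(\omega)$ too. \qed

\subsection{Proofs of Propositions \ref{bounds} and \ref{sparse}}

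We use a version of Nemirovski's inequality (see D\"umbgen et al., 2010),
combined with the usual decoupling by a random partition.

\begin{lemma}\label{maximal}
Let $1\le\gamma\le2$ and fix $A>0$. Let $\chi_i(s)$ and $\chi_{ij}(s)$ be
functions on a subset of $\cS$, determined by the covariates. Assume that they
are bounded by $\bar\chi_i$ and $\bar\chi_{ij}$, with Lipschitz constants at
most $n^A\bar\chi_i$ and $n^A\bar\chi_{ij}$. Under $\PP_X$, let
$k_i=k_i(\eps_i)$ be centered, and let $k_{ij}=k_{ij}(\eps_i,\eps_j)$ be
centered in each argument. Then
\begin{align*}
E_X\sup_s\Big|\sum_ik_i\chi_i(s)\Big|^\gamma
&\lesssim\log n\sum_i\bar\chi_i^\gamma E_X|k_i|^\gamma,\\
E_X\sup_s\Big|\sum_{i\ne j}k_{ij}\chi_{ij}(s)\Big|^\gamma
&\lesssim(\log n)^2\sum_{i\ne j}\bar\chi_{ij}^\gamma E_X|k_{ij}|^\gamma.
\end{align*}
\end{lemma}

\begin{proof}
Restrict $s$ to a net of mesh $n^{-A-2}$. By Jensen's inequality, the error is
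absorbed by the right-hand sides. Let $v_i$ be independent centered vectors
indexed by the net. Symmetrization and the sub-Gaussian maximal inequality give
\[
E\Big\|\sum_iv_i\Big\|_\infty^\gamma
\lesssim E\Big(\log n\sum_i\|v_i\|_\infty^2\Big)^{\gamma/2}
\lesssim\log n\sum_iE\|v_i\|_\infty^\gamma.
\]
This is the first bound. If $F$ is a uniform random subset of $\{1,\dots,n\}$,
then $\sum_{i\ne j}=4E_F\sum_{i\in F,j\notin F}$. By Jensen's inequality, it
suffices to prove the second bound for fixed $F$. Apply the last display to the
sum over $i\in F$ given $(\eps_j)_{j\notin F}$, and then to each sum over $j$
given $\eps_i$.
\end{proof}

For $\gamma<\alpha$, $E_X\xi_i^\gamma$ is bounded. Taking $\gamma$ close to
$\alpha$, and using Markov's inequality and a union bound over $\cR$, turns the
moment bounds into bounds of type $\preceq$. From now on we work on the event of
Lemma \ref{design}.

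\begin{proof}[Proof of Proposition \ref{bounds}]
Lemma \ref{maximal} gives $\sum\eps_i\nabla^kb_i\preceq n^{1/\alpha}rh^{-k}$,
and Lemma \ref{km} gives $\sum|\Delta_i|=O_P(n^{1/\alpha})$. This proves the
bound for $L_n$.

Let $\chi_{ij}$ be a coordinate of $h^k\nabla^ka_{ij}$. On $\|s\|\le r$, it is
bounded by $\bar\chi_{ij}=O(1)\ind_{|U_i-U_j|\le c_0r}$, and each $i$ has
$O(nr)$ indices $j$ with $\bar\chi_{ij}\ne0$. By Lemma \ref{maximal},
$\sum_{i\ne j}\eps_i\eps_j\chi_{ij}\preceq(n^2r)^{1/\alpha}$. For the terms
containing $\Delta$, conditional independence gives
\begin{align*}
E_X\sum_id_i\sup_s\Big|\sum_{j\ne i}\eps_j\chi_{ij}\Big|
&\lesssim n^{1/\alpha-c}(nr\log n)^{1/\gamma},\\
E_X\sum_{i\ne j}d_id_j\bar\chi_{ij}&\lesssim n^{2/\alpha-2c}\,r,
\end{align*}
with $c$ replaced by $0$ if $\beta=1$. Since $r\lesssim r^{1/\alpha}$, dividing
by $n^2h^{1+k}$ gives the bounds for $Q_n$ and $Q_n-Q_n^*$.

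For $Q_n^0$, we may assume that $|e_i|\le2\xi_i$ for all $i$. If a set $F$ of
indices is determined by the covariates, then
$\sum_F\xi_i^2\le(\sum_F\xi_i^\gamma)^{2/\gamma}\preceq|F|^{2/\alpha}$. For
$r$-regular $i$, $a_{ii}(s)-a_{ii}(0)=O(r+\omega)$. There are $O(nr)$ other
indices, for which this difference is bounded. As $r^{2/\alpha}\lesssim r$, the
bound follows. The derivatives are treated in the same way, using Lemma
\ref{design} iv).
\end{proof}

For $2\le t\le n^3$, let $k_{ij}=\eps_i\eps_j\ind_{|\eps_i\eps_j|\le t}$ and
$\bar k_{ij}=E_X[k_{ij}\mid\eps_i]$. The Hoeffding decomposition reads
\begin{equation}\label{hoeffding}
k_{ij}=k_{ij}^\circ+\bar k_{ij}+\bar k_{ji}-E_X\bar k_{ij},
\end{equation}
with $k_{ij}^\circ$ centered in each argument. Since $\eps_j$ is centered,
\begin{equation}\label{kbar}
\bar k_{ij}=-\eps_iE_X\big[\eps_j;\,|\eps_j|>t/|\eps_i|\;\big|\;\eps_i\big].
\end{equation}
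Together with (\ref{product}) and $|k_{ij}|\le t$, this gives
\begin{equation}\label{kbounds}
E_X(k_{ij}^\circ)^2\lesssim t^{2-\alpha}\log n,\qquad
|\bar k_{ij}|\lesssim t^{1-\alpha}\min(|\eps_i|,t)^\alpha.
\end{equation}

\begin{proof}[Proof of Proposition \ref{sparse}]
By Proposition \ref{bounds}, we can replace $Q_n$ by $Q_n^*$. Take $t=t_r$, and
note that
\begin{equation}\label{rare}
n^2h\,t^{-\alpha}=n^{\sigma/2}h/r\le n^{-\sigma/2}.
\end{equation}
By Lemma \ref{maximal} with $\gamma=2$,
\[
E_X\sup_{\|s\|\le r}\Big|\sum_{i\ne j}k_{ij}^\circ a_{ij}\Big|^2
\lesssim(\log n)^3n^2r\,t^{2-\alpha}\lesssim n^{-c}(n^2r)^{2/\alpha},
\]
because $\alpha<2$. Also $\sum_j|a_{ij}(s)|\lesssim nh$ for every $i$ and $s$.
So the supremum of the other terms coming from (\ref{hoeffding}) has conditional
expectation $O(n^2ht^{1-\alpha}\log n)$, which is $o(t)$ by (\ref{rare}).
Markov's inequality and a union bound over $\cR$ give the approximation.

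To bound the number of terms, assume that $\max_i|\eps_i|\le\Xi_n$, and take a
net of $\cS$ of mesh $h$, with $O(n^{d-1})$ points. At a point $s_1$ of the net,
join $i$ and $j$ if $|U_i(s_1)-U_j(s_1)|\le c_0h$ and $|\eps_i\eps_j|>t$. The
nonzero terms at $s$ are edges of the graph at the nearest $s_1$. A graph with
more than $2k^2$ edges contains $k$ disjoint edges or $k$ edges with a common
vertex. By (\ref{product}), the conditional expected number of sets of $k$
disjoint edges is $O\{(n^2ht^{-\alpha}\log n)^k\}$. The other ends of $k$ edges
with a common vertex all satisfy $|\eps_j|>t/\Xi_n$. So the conditional expected
number of such stars is
\[
O\{n\,(nh\,\Xi_n^\alpha t^{-\alpha})^k\}=O\{n\,(n^2ht^{-\alpha}\log n)^k\}.
\]
By (\ref{rare}), if $k\sigma/2>d$, the sum of these bounds over the net and over
$\cR$ tends to zero. Take $N=2k^2$.
\end{proof}

\subsection{Properties of the pairs}\label{secpairs}

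Define
\[
\Upsilon_n(x)=\sup_{v\ge\log n}\big\{|v^\alpha\PP(\eps>v\mid X=x)-q(x)|
+v^\alpha\PP(\eps<-v\mid X=x)\big\}.
\]
By Lemma \ref{km}, $\Upsilon_n(X)$ is bounded and tends to $0$ a.s.

\begin{proof}[Proof of Lemma \ref{poisson}]
We may keep only the pairs with $|\eps_i|,|\eps_j|\le\Xi_n$. If such a pair has
$|\eps_i\eps_j|>yB_n$, both factors exceed $yB_n/\Xi_n$ in absolute value, and
this is larger than $\log n$ for large $n$. Moreover
$\alpha\log(\Xi_n^2/B_n)\sim\rho\log n$. An integration by parts gives
\[
E_X[\eps_1^\alpha;\,yB_n/\Xi_n<\eps_1\le\Xi_n]
=\rho\log n\,\{q(X_1)+O(\Upsilon_n(X_1))+o(1)\}.
\]
Given $\eps_1$ in this range, the probability that $yB_n/\eps_1<\eps_2\le\Xi_n$
is
\[
\{q(X_2)+O(\Upsilon_n(X_2))\}\{\eps_1/(yB_n)\}^\alpha-O(\Xi_n^{-\alpha}).
\]
After integration, the last term contributes $O(B_n^{-\alpha})$. Negative
factors are handled in the same way, with $q$ replaced by $0$. So, for fixed
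$y$,
\[
\PP_X(y_{12}>y,\ |\eps_1|,|\eps_2|\le\Xi_n)
=\frac{y^{-\alpha}}{n^2r}\big\{q(X_1)q(X_2)
+O(\Upsilon_n(X_1)+\Upsilon_n(X_2))+o(1)\big\},
\]
and the same holds for $y_{12}<-y$ without the main term.

Integrate this over $X_1=(u,z)$ and $X_2=(u-rt,\tilde z)$, with $t$ in a bounded
interval and $(\zeta_{12},\Lambda_{12})$ in a Borel set. The change of variable
gives a factor $r$. The terms in $\Upsilon_n$ vanish in the limit, because
$\pi(u\mid z)$ is bounded. The mark depends on $u-rt$ only through
$J(X_2)\in\{0,1\}$. We can therefore remove the shift $rt$, by continuity of
translations in $L^1$ applied to
$q(\cdot,\tilde z)\pi(\cdot\mid\tilde z)\ind_{J(\cdot,\tilde z)=j}$, $j=0,1$.
After multiplication by $n(n-1)/2$, the expected number of points converges to
the intensity of $\mathcal P$. This holds on every finite union of rectangles on
which $t$ is bounded and $y$ stays away from $0$.

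Pairs with no common index are independent. Theorem 1 of Arratia, Goldstein and
Gordon (1989) then bounds the total variation distance between the number of
points in such a set and a Poisson variable with the same mean by
$O\{n^3(P_1^2+P_2)\}$. Here $P_1=O(n^{-2})$ is the probability that the pair
$(1,2)$ is counted, and $P_2$ bounds the probability that two given pairs with a
common index are both counted. Conditioning on the common observation,
\[
n^3P_2\lesssim n^3r^2B_n^{-2\alpha}E[|\eps|^{2\alpha};|\eps|\le\Xi_n]
\lesssim n^3r^2B_n^{-2\alpha}\,\Xi_n^\alpha\lesssim1/\log n.
\]
Thus the means and the void probabilities converge on finite unions of
rectangles. By Kallenberg's criterion (Resnick, 1987, Proposition 3.22), this
implies convergence to the simple point process $\mathcal P$. Finally, by
(\ref{product}), the expected number of points with an index that is not
$Ar$-regular is $O(n^2r^2B_n^{-\alpha}\log n)=O(r)$.
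\end{proof}

\begin{lemma}\label{small}
Let $\beta>1$, $\chi_{ij}=h\nabla a_{ij}(0)$, and define $y_{ij}$ as in Lemma
\ref{poisson} with $r=h$. For every $\eta>0$,
\[
\lim_{y_0\to0}\limsup_n
\PP\Big(\Big\|\sum_{i<j}y_{ij}\ind_{|y_{ij}|\le y_0}\chi_{ij}\Big\|>\eta\Big)=0.
\]
\end{lemma}

\begin{proof}
Use (\ref{hoeffding}) with $t=y_0B_n$. The $k_{ij}^\circ$, $i<j$, are
orthogonal, so $\sum_{i<j}k_{ij}^\circ\chi_{ij}$ has conditional second moment
$O(n^2ht^{2-\alpha}\log n)=O(y_0^{2-\alpha}B_n^2)$. It remains to show that, for
fixed $y_0$,
\begin{equation}\label{goal}
\sum_iE_X\Big\|\sum_{j\ne i}\bar k_{ij}\chi_{ij}\Big\|=o_P(B_n).
\end{equation}
For $v\ge\log n$,
\[
E_X[\eps_j;|\eps_j|>v]=\frac\alpha{\alpha-1}v^{1-\alpha}\{q(X_j)+O(\Upsilon_n(X_j))\}.
\]
We insert this in (\ref{kbar}) when $|\eps_i|\le t/\log n$. Otherwise we use
(\ref{kbounds}), together with
$E_X[\min(|\eps_i|,t)^\alpha;|\eps_i|>t/\log n]\lesssim\log\log n$. Since
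$n^2ht^{1-\alpha}\log n=O(B_n)$, the left-hand side of (\ref{goal}), divided by
$B_n$, is
\[
\lesssim\frac1n\sum_i\Big\|\frac1{nh}\sum_{j\ne i}\chi_{ij}q(X_j)\Big\|
+\frac1n\sum_j\Upsilon_n(X_j)+\frac{\log\log n}{\log n}.
\]
The last two terms are $o_P(1)$. In the first, only $O(nh)$ indices $i$ fail to
be $h$-regular. So, by (\ref{chi}), which holds for all $j\ne i$, we can replace
$\chi_{ij}$ by $\dot\Lambda_{ij}((U_i-U_j)/h)(Z_i-Z_j)$.

Given $X_i$, the resulting inner average has variance $O(1/(nh))$. Its mean is a
combination, with bounded coefficients, of the integrals
\[
\int\dot k(v)\,\pi_\phi(U_i-hv;0)\,dv,\qquad
k\in\{K,K*K\},\quad\phi\in\{q,qZ,qJ,qJZ\}.
\]
These tend to $0$ in $L^1$, because $\int\dot k=0$, translations are continuous
in $L^1$, and $U$ has a bounded density. This proves (\ref{goal}).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{agg} Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments
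suffice for Poisson approximations: the Chen-Stein method. \emph{Ann. Probab.}
17, 9--25.

\bibitem{bl} Bouaziz, O. and Lopez, O. (2010). Conditional density estimation in
a censored single-index regression model. \emph{Bernoulli} 16, 514--542.

\bibitem{ccj} Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small
bandwidth asymptotics for density-weighted average derivatives.
\emph{Econometric Theory} 30, 176--200.

\bibitem{cj} Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric
estimators: small bandwidth asymptotics and bootstrap consistency.
\emph{Econometrica} 86, 955--995.

\bibitem{cl} Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence
of the product-limit estimator: strong and weak laws. \emph{Ann. Statist.} 25,
1050--1087.

\bibitem{ddms} Dabrowski, A., Dehling, H., Mikosch, T. and Sharipov, O. (2002).
Poisson limits for $U$-statistics. \emph{Stochastic Process. Appl.} 99,
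137--157.

\bibitem{dr} Davis, R. and Resnick, S. (1986). Limit theory for the sample
covariance and correlation functions of moving averages. \emph{Ann. Statist.}
14, 533--558.

\bibitem{dgvw} D\"umbgen, L., van de Geer, S., Veraar, M. and Wellner, J.
(2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117,
138--160.

\bibitem{fe} Feller, W. (1971). \emph{An Introduction to Probability Theory and
Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem{gi} Gill, R. (1983). Large sample behaviour of the product-limit
estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

\bibitem{hhi} H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing
in single-index models. \emph{Ann. Statist.} 21, 157--178.

\bibitem{ic} Ichimura, H. (1993). Semiparametric least squares (SLS) and
weighted SLS estimation of single-index models. \emph{J. Econometrics} 58,
71--120.

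\bibitem{kt} Khan, S. and Tamer, E. (2010). Irregular identification, support
conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

\bibitem{klms} K\"onig, W., Lacoin, H., M\"orters, P. and Sidorova, N. (2009). A
two cities theorem for the parabolic Anderson model. \emph{Ann. Probab.} 37,
347--392.

\bibitem{ksv} Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression
analysis with randomly right-censored data. \emph{Ann. Statist.} 9, 1276--1288.

\bibitem{kps} Kuchibhotla, A. K., Patra, R. K. and Sen, B. (2023).
Semiparametric efficiency in convexity constrained single-index model.
\emph{J. Amer. Statist. Assoc.} 118, 272--286.

\bibitem{lo} Lopez, O. (2008). Single-index regression models with
right-censored responses. arXiv:0803.1112.

\bibitem{lpv} Lopez, O., Patilea, V. and Van Keilegom, I. (2013). Single index
regression models in the presence of censoring depending on the covariates.
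\emph{Bernoulli} 19, 721--747.

\bibitem{lb} Lu, X. and Burke, M. D. (2005). Censored multiple regression by the
method of average derivatives. \emph{J. Multivariate Anal.} 95, 182--205.

\bibitem{mw} Ma, X. and Wang, J. (2020). Robust inference using inverse
probability weighting. \emph{J. Amer. Statist. Assoc.} 115, 1851--1860.

\bibitem{re} Resnick, S. (1987). \emph{Extreme Values, Regular Variation, and
Point Processes}. Springer.

\bibitem{sb} Silverman, B. and Brown, T. (1978). Short distances, flat triangles
and Poisson limits. \emph{J. Appl. Probab.} 15, 815--825.

\bibitem{st} Stute, W. (1993). Consistent estimation under random censorship
when covariables are present. \emph{J. Multivariate Anal.} 45, 89--103.

\end{thebibliography}

\end{document}
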